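\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\CL}{\mathcal L}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\bs}{\boldsymbol}

\title{Bilinear Games: A Polynomial Time Algorithm for Rank-1 Perturbations of
Triangular Games of Logarithmic Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A bilinear game of rank one is a zero-sum game perturbed by a rank-one matrix.
Garg, Jiang and Mehta showed that such a game can be solved in polynomial time. We
show that the unperturbed game need not be zero-sum. Let each strategy set be given
as a product of polytopes, so that the payoff matrices $(A,B)$ split into blocks.
Call a diagonal block \emph{small} if it has logarithmically many rows and columns,
or if it has a payoff matrix of constant rank and a constant number of equality
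constraints. For arbitrary rational vectors $\alpha$ and $\beta$, we compute an exact
Nash equilibrium of $(A,B+\alpha\beta^T)$ in polynomial time in the following cases:
\begin{itemize}
\item $(A,B)$ is block diagonal, with any number of blocks, each zero-sum or small.
\item $(A,B)$ is block triangular with such diagonal blocks, and only a constant
number of the non-zero-sum blocks are influenced by other blocks.
\end{itemize}
With a single block we recover the rank-$1$ theorem and the low rank matrix theorem
of Garg et al. In general, the two payoff matrices and their sum may all have linear
rank, and fixing the value of $\alpha^Tx$ may leave exponentially many isolated
equilibria.
\end{abstract}

\section{Introduction}
Computing a Nash equilibrium (NE) of a two-player game is PPAD-complete \cite{cdt},
whereas a zero-sum game is solved by one linear program. Much work has gone into
finding how far from zero-sum a game can be and still remain tractable. Kannan and
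Theobald \cite{kt} measured this distance by the \emph{rank} of the game $(A,B)$,
that is, by $\rank(A+B)$, and gave an approximation scheme for every fixed rank.
Adsul, Garg, Mehta and Sohoni \cite{agms} then solved bimatrix games of rank one
exactly in polynomial time; see also \cite{agmss}.

Garg, Jiang and Mehta \cite{gjm} carried these results over to \emph{bilinear games}.
Here the players choose points $x$ and $y$ in arbitrary polytopes and receive $x^TAy$
and $x^TBy$. The model includes two-player Bayesian games and the sequence form of
extensive-form games \cite{kms}. Their main theorem \cite[Theorem 1]{gjm} is that an
exact NE of a rank-$1$ bilinear game can be found in polynomial time. They obtain the
same conclusion when $A$ or $B$ has constant rank and the strategy sets are defined
by a constant number of equalities \cite[Theorem 4]{gjm}.

The rank-$1$ theorem is not expected to extend along the rank hierarchy. Mehta
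\cite{mehta} proved PPAD-hardness for rank three, and Chen and Paparas have announced
it for rank two (see \cite{agmss}). Later positive results recognize games that are
strategically equivalent to games of smaller rank \cite{hg}, or reduce the dimension
of a low rank game before enumerating its equilibria \cite{flr}.

There is another way to read the theorem. A rank-$1$ game is $(A,B+\alpha\beta^T)$
with $(A,B)$ zero-sum. We may keep the perturbation $\alpha\beta^T$ and ask which
other games can take the place of $(A,B)$. The known algorithms replace $\alpha^Tx$ by
a parameter $\lambda$ and search for an equilibrium of the parametrized game that
satisfies $\alpha^Tx=\lambda$. Adsul et al. \cite[Theorem 7]{agmss} observe that this
reformulation is valid for every $(A,B)$. Their binary search, however, relies on the
zero-sum property, which makes the equilibria for each $\lambda$ a convex set. Already
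for a $2\times2$ coordination game the path of equilibria can turn back in $\lambda$,
so that the sign of $\alpha^Tx-\lambda$ at one equilibrium does not tell us on which
side to continue.

\medskip
\noindent{\bf Our Contribution. }
In Section \ref{sec:games} we define \emph{triangular games}. Their strategy sets are
products of blocks, and the incentives in a block depend only on that block and on
earlier ones. To such a game we attach a \emph{width} $s$. Zero-sum blocks contribute
nothing to it, whatever their size and their polytopes. Among the other blocks, those
that no other block influences contribute only the \emph{maximum} of their widths, and
the rest contribute the sum. Our main result, Theorem \ref{main}, is that for a
triangular game with a given block structure and for any $\alpha,\beta$, an exact NE of
$(A,B+\alpha\beta^T)$ can be computed in time $2^{O(s)}\poly(\CL)$, where $\CL$ is the
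input length. No non-degeneracy assumption is made. The rank-$1$ theorem is the case of
one zero-sum block.

Section \ref{sec:blocks} regularizes the parametrized game so that it has finitely
many equilibria for each $\lambda$. Section \ref{sec:search} replaces the binary search
by two procedures. The first handles the blocks that nothing else influences. Each has
its own path of equilibria, and we must move along all these paths while keeping
$\lambda$ the same on all of them. This is the mountain climbing problem
\cite{homma,gpy}, with an unbounded number of climbers. We locate a sign change on a
joint route in polynomial time, without constructing the route. The recursion follows
the back-and-forth pattern of Bing's crooked chains \cite{bing}. The second procedure
handles the remaining blocks by counting equilibria according to their index. Bisection
guided by a topological count is known from algorithms for Brouwer fixed points in fixed
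dimension \cite{hpv,cd}; in our setting the triangular form makes the count computable
in high dimension. The penalty, regularization and rounding steps are standard.

The table lists polynomial time cases of $(A,B+\alpha\beta^T)$, with \emph{small} as in
the abstract. We know of no earlier polynomial time algorithm for the last two rows,
even when every block is a $2\times 2$ game.

\begin{center}
\begin{tabular}{|p{6.3cm}|c|c|}\hline
{\bf Unperturbed game $(A,B)$} & {\bf Width} & {\bf Exact NE}\\\hline\hline
Zero-sum bimatrix game & $0$ & Adsul et al. \cite{agms}\\\hline
Zero-sum bilinear game & $0$ & Garg et al. \cite{gjm}\\\hline
One matrix of constant rank, constantly many equalities & $O(\log\CL)$ &
Garg et al. \cite{gjm}\\\hline
Block diagonal, any number of zero-sum or small blocks & $O(\log\CL)$ &
This paper\\\hline
Triangular with such blocks, of which $O(1)$ non-zero-sum ones are influenced by others
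& $O(\log\CL)$ & This paper\\\hline
\end{tabular}
\end{center}

\section{Triangular Games and Nash Equilibria}\label{sec:games}
{\bf Notations.} All input numbers are rational, and $\CL$ is their total bit length.
Vectors are columns, $x^i$ is the $i^{th}$ block of $x$, and $x_j$ is its $j^{th}$
coordinate. The Euclidean projection onto a polytope $Z$ is $\Pi_Z$. A quantity written
as $2^{\poly(\CL)}$ or $2^{-\poly(\CL)}$ refers to a fixed polynomial, so an algorithm
can write it down.

A bilinear game has nonempty compact strategy sets $X=\{x\ge0\mid Ex=e\}$ and
$Y=\{y\ge0\mid Fy=f\}$, and payoffs $x^TAy$ and $x^TBy$. A profile $(x,y)$ is a NE if
each of $x$ and $y$ maximizes its owner's payoff against the other. We assume that
redundant equalities have been removed.

Suppose that $X=X_1\times\dots\times X_m$ and $Y=Y_1\times\dots\times Y_m$, where
$X_i=\{x^i\ge0\mid E_ix^i=e_i\}$ and $Y_i=\{y^i\ge0\mid F_iy^i=f_i\}$ each have at
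least one coordinate. Let $A_{ij}$ and $B_{ij}$ be the submatrices with the rows of
$X_i$ and the columns of $Y_j$. \emph{Block $i$} is the game $(A_{ii},B_{ii})$ on
$X_i\times Y_i$. We say that block $j\neq i$ \emph{influences} block $i$ if
$A_{ij}\ne0$ or $B_{ji}\ne0$.

\begin{definition}
The game $(A,B)$ is \emph{triangular} if block $j$ influences block $i$ only when
$j<i$. Block $i$ is \emph{zero-sum} if $A_{ii}+B_{ii}=0$, and \emph{general} otherwise.
A general block is \emph{independent} if no block influences it, and \emph{dependent}
otherwise.
\end{definition}

Note that an independent block may influence later blocks in any way.

\begin{definition}\label{def:width}
Let block $i$ have $n_i$ rows and columns in total and $k_i$ equalities in total, and
let $r_i=\min\{\rank(A_{ii}),\rank(B_{ii})\}$. Its \emph{width} is
$s_i=\min\{n_i,\ (r_i+k_i)\log_2n_i\}$. The \emph{width} of a triangular game is
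\[
s=\max_{i\ \mathrm{independent}}s_i\ +\sum_{i\ \mathrm{dependent}}s_i ,
\]
where an empty maximum is $0$.
\end{definition}

Compactness gives $k_i\ge2$, so $s_i\ge2$. The input to our problem is a triangular
game $(A,B)$, its partition into blocks, and two vectors $\alpha$ and $\beta$. We want a
NE of the \emph{perturbed game} $(A,B+\alpha\beta^T)$. The perturbation need not respect
the order of the blocks, so in the perturbed game every block may influence every other.

\subsection{Examples of Triangular Games}
\begin{example}{\em One Block}\\
A zero-sum game has width $0$, and its perturbations are exactly the bilinear games of
rank at most one. A game with one payoff matrix of constant rank and a constant number
of equalities has width $O(\log\CL)$. These are the two classes solved exactly in
\cite{gjm}. \qed
\end{example}

\begin{example}\label{ex:markets}{\em Many Local Markets}\\
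Two firms meet in $m$ markets and play an arbitrary $2\times2$ game in each. The second
firm also receives $(\alpha^Tx)(\beta^Ty)$, for instance because the total demand of its
rival sets the price of an input. The width is at most $4$ for every $m$.

If every market is a coordination game, then $A=B=I_{2m}$. Both payoff matrices of the
perturbed game, as well as their sum, have rank at least $2m-1$. Now replace $\alpha^Tx$
by a constant $\lambda$ such that $|\lambda(\beta^i_1-\beta^i_2)|<1$ for all $i$. Each
market then has three equilibria, and the whole game has $3^m$. \qed
\end{example}

\begin{example}{\em Games with a Public Signal}\\
Nature announces one of $m$ signals, and the players then play a game that depends on
the signal. The bilinear form is block diagonal, with one block per signal. Its width is
$O(\log\CL)$ if every signal leads either to a zero-sum extensive-form game with perfect
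recall, of any size, or to a general-sum Bayesian game with $O(\log\CL)$ type-action
pairs. \qed
\end{example}

\subsection{Two Reductions}
We allow each payoff to contain an additional term that is linear in the player's own
strategy. Such terms do not affect the definitions above. The first lemma removes the
equalities of the general blocks by an exact penalty.

\begin{lemma}\label{le:box}
The problem reduces in polynomial time to the case where the strategy sets of every
general block are full-dimensional boxes. The influences between blocks do not change.
The new general block $i$ has at most $2n_i$ coordinates, and one of its two payoff
matrices has rank at most $r_i+k_i$.
\end{lemma}
\begin{proof}
Let $\Delta=2^{\poly(\CL)}$ bound all coordinates in $X$ and $Y$. In each general block,
let the coordinates of $x^i$ and $y^i$ range freely over $[0,\Delta]$. Give the second
player a new vector $p^i$ with one entry per row of $E_i$, and the first player a new
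vector $q^i$ with one entry per row of $F_i$. These entries range over $[-H,H]$, and
$\alpha,\beta$ are extended to them by zeros. The second player pays the first the amount
\[
(q^i)^T(F_iy^i-f_i)-(p^i)^T(E_ix^i-e_i).
\]
Terms that a player cannot affect are dropped from that player's payoff. The diagonal
block gains $k_i$ rows and columns in total, and $k_i\le n_i$. This gives the claims on
size, rank and influence.

Consider a NE of the new perturbed game. Let $d$ be the coefficient vector of $x^i$ in
the old payoff of the first player. We have $\|d\|_1\le C$ for some $C=2^{\poly(\CL)}$
that does not depend on $H$. The pair $(x^i,p^i)$ is a saddle point of
$d^Tx-p^T(E_ix-e_i)$. Hence $x^i$ maximizes $d^Tx-H\|E_ix-e_i\|_1$ over its box. By
Hoffman's error bound (see \cite[Sect.~10.4]{sch}), there is $\kappa=2^{\poly(\CL)}$ such
that every $x$ in the box is within $\ell_\infty$-distance $\kappa\|E_ix-e_i\|_1$ of
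$X_i$. If $H>\kappa C$, then moving from a point outside $X_i$ to a nearest point of
$X_i$ strictly increases the penalized objective. So $x^i$ lies in $X_i$ and maximizes
$d^Tx$ over it. The same argument applies to $y^i$, and the conditions in the zero-sum
blocks have not changed. Deleting the new vectors therefore gives a NE of the old
perturbed game. \qed
\end{proof}

From now on we work with the game of Lemma \ref{le:box}. Each block keeps its original
type and its original values of $n_i,k_i,r_i$ and $s_i$. Put $z^i=(x^i,y^i)$, let $Z_i$
be the product of the two strategy sets of block $i$, and let
$z=(z^1,\dots,z^m)\in Z=\prod_iZ_i\subseteq\Real^n$. The matrix $G$ with blocks
\[
G_{ij}=\left[\begin{array}{cc}0&A_{ij}\\B_{ji}^T&0\end{array}\right]
\]
is block lower triangular, and $G_{ii}$ is skew-symmetric for a zero-sum block. After
scaling both payoffs we may assume that $G$ is an integer matrix. Let $c$ collect the
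linear terms, and let $\hat\beta$ be $\beta$ on the coordinates of $y$ and zero on those
of $x$. The gradients of the perturbed payoffs, each with respect to its owner's
strategy, form the affine map $\Phi(z)=Gz+c+(\alpha^Tx)\hat\beta$. The \emph{regret} of
$z\in Z$ is $\max_{z'\in Z}\Phi(z)^T(z'-z)$. It is zero exactly when $z$ is a NE. The next
lemma is the usual rounding argument for linear complementarity conditions (compare
\cite{ey}).

\begin{lemma}\label{le:round}
There is $\epsilon=2^{-\poly(\CL)}$ such that an exact NE can be computed in polynomial
time from any rational $z\in Z$ with regret at most $\epsilon$.
\end{lemma}
\begin{proof}
Write $Z=\{z\mid Pz\le b\}$, with $\ell$ inequalities. By LP duality we can compute
$\mu\ge0$ with $P^T\mu=\Phi(z)$ and $\mu^T(b-Pz)\le\epsilon$. For each $j$, select the
smaller of $\mu_j$ and $(b-Pz)_j$; it is at most $\sqrt\epsilon$. Now regard $z$ and $\mu$
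as variables, and minimize the sum of the selected expressions subject to $Pz\le b$,
$\mu\ge0$ and $P^T\mu=\Phi(z)$. The optimal value of this LP lies in
$[0,\ell\sqrt\epsilon]$. Its bit length is bounded by a polynomial in $\CL$ that depends
neither on $\epsilon$ nor on the selection. For a suitable $\epsilon=2^{-\poly(\CL)}$ the
value is therefore zero. An optimal point then has $\mu^T(b-Pz)=0$, so its regret is
zero. \qed
\end{proof}

\section{The Regularized Game and Its Blocks}\label{sec:blocks}
Let $K\ge2$ be an integer and $\delta=1/K$. Replace $\alpha^Tx$ by a parameter $\lambda$,
and charge each player $\delta/2$ times the squared Euclidean norm of that player's
strategy. The equilibria of the resulting game are the solutions of
\begin{equation}\label{eq:reg}
z=\Pi_Z\bigl(K(Gz+c+\lambda\hat\beta)\bigr).
\end{equation}
Equivalently, $z\in Z$ and $(Gz+c+\lambda\hat\beta-\delta z)^T(z'-z)\le0$ for all
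$z'\in Z$. Define $h(\lambda,z)=\alpha^Tx-\lambda$.

\begin{lemma}\label{le:enough}
For a suitable $K=2^{\poly(\CL)}$, every solution of (\ref{eq:reg}) with
$|h(\lambda,z)|\le\delta$ has regret at most $\epsilon$.
\end{lemma}
\begin{proof}
For every $z'\in Z$ we have
$\Phi(z)^T(z'-z)\le\delta z^T(z'-z)+\delta|\hat\beta^T(z'-z)|$. The right side is at most
$\delta$ times a bound $2^{\poly(\CL)}$ that does not depend on $K$. \qed
\end{proof}

We fix this $K$. Since $Z$ is a product, (\ref{eq:reg}) splits into the \emph{block
equations}
\begin{equation}\label{eq:block}
z^i=\Pi_{Z_i}\bigl(K(G_{ii}z^i+w)\bigr),
\end{equation}
where the \emph{input} of block $i$ is
$w=c^i+\lambda\hat\beta^i+\sum_{j<i}G_{ij}z^j$. In the rest of this section we study one
block with an arbitrary input $w$, and we write $z$ for $z^i$. Polynomial factors in
running times refer to $\CL$ and to the bit length of the given input vectors.

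We use the following properties of the Brouwer degree (see \cite[Sect.~2.1]{fp}). Let $g$
be a continuous map from a Euclidean space to itself. Every isolated zero of $g$ has an
integer \emph{index}. If $W$ is a bounded open set with no zero on its boundary and
finitely many zeros inside, then the degree of $g$ on $W$ is the sum of their indices.
The degree does not change under a homotopy that has no zero on the boundary. If $g$ is
affine and nonsingular near a zero, then the index is the sign of its determinant.
Indices multiply under Cartesian products of maps. Finally, if $g$ is the identity minus
a bounded map, then its degree on a large ball is $1$. The index of a solution of an
equation such as (\ref{eq:block}) always refers to the left side minus the right side.

\begin{lemma}\label{le:zs}
A zero-sum block has exactly one solution $z(w)$ for each input $w$. This solution has
index $1$, satisfies $\|z(w)-z(w')\|_2\le K\|w-w'\|_2$, and can be computed exactly in
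polynomial time. Moreover, $z(w)$ is the value at $w$ of one of finitely many affine
maps whose coefficients have $\poly(\CL)$ bits.
\end{lemma}
\begin{proof}
A solution exists by Brouwer's theorem. Let $z$ and $z'$ be solutions for $w$ and $w'$.
Adding their two variational inequalities and using the skew-symmetry of $G_{ii}$ gives
$\delta\|z-z'\|_2^2\le(w-w')^T(z-z')$. This proves uniqueness and the Lipschitz bound. A
unique solution carries the whole degree, so its index is $1$.

Write $Z_i=\{z\ge0\mid Qz=d\}$. By LP duality, $z\in Z_i$ is the solution if and only if
there is $\mu$ such that $\eta=Q^T\mu+\delta z-G_{ii}z-w$ satisfies $\eta\ge0$ and
$z^T\eta=0$. On $Z_i$ we have $z^T\eta=d^T\mu+\delta\|z\|_2^2-w^Tz$, which is convex. So
we find $z$ by minimizing this function subject to $z\in Z_i$ and $\eta\ge0$. Convex
quadratic programs can be solved exactly in polynomial time \cite{ktk}.

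Let $J$ be the support of $z$, and let $Q'z_J=d'$ be a maximal independent subsystem of
the equalities restricted to $J$. For some $\mu'$, the pair $(z_J,\mu')$ solves
$(\delta I-(G_{ii})_{JJ})z_J+Q'^T\mu'=w_J$ and $Q'z_J=d'$. This system is nonsingular: a
vector in its kernel has $\delta\|z_J\|_2^2=0$, and then $\mu'=0$. The last claim follows
from Cramer's rule. \qed
\end{proof}

Now consider a general block, with $Z_i=\prod_j[l_j,l'_j]$, and put $t=K(G_{ii}z+w)$. A
\emph{pattern} labels each coordinate as low, high or free. The pattern \emph{of a
solution} labels $j$ low if $t_j<l_j$, high if $t_j>l'_j$, and free otherwise. A
\emph{candidate} of a pattern at $w$ is a vector $z$ with $z_j=l_j$, $z_j=l'_j$ or
$z_j=t_j$, according as $j$ is low, high or free. The pattern is \emph{valid} at $w$ if
its candidate satisfies $t_j\le l_j$, $t_j\ge l'_j$ or $l_j\le t_j\le l'_j$, respectively.
The solutions of (\ref{eq:block}) are exactly the candidates of valid patterns.

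\begin{lemma}\label{le:gen}
The following hold for a general block $i$.
\begin{enumerate}
\item[(a)] Every pattern has a unique candidate at every $w$. It is an affine function of
$w$ whose coefficients have $\poly(\CL)$ bits.
\item[(b)] Given $w_0$ and $w_1$, we can list $2^{O(s_i)}$ patterns that include the
pattern of every solution for every input $w_0+\lambda w_1$, $\lambda\in\Real$.
\item[(c)] For each $w$ there are at most $2^{O(s_i)}$ solutions. Given $w$, we can
compute all of them together with their indices.
\end{enumerate}
The running time in (b) and (c) is $2^{O(s_i)}$ times a polynomial.
\end{lemma}
\begin{proof}
(a) Let $D$ be the diagonal $0$--$1$ matrix that marks the free coordinates. A candidate
satisfies $z=Dt+\bar z$ for a vector $\bar z$ fixed by the pattern. Therefore
\begin{equation}\label{eq:cand}
(I-KG_{ii}D)\,t=K(G_{ii}\bar z+w).
\end{equation}
As $G_{ii}$ is an integer matrix, $\det(I-KG_{ii}D)\equiv1\pmod K$. The determinant is
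thus nonzero, and the claim follows from Cramer's rule.

(b) If $s_i=n_i$, we list all the patterns, of which there are at most $3^{2n_i}$.
Otherwise, by the symmetry between the players, suppose that the new matrix $A_{ii}$
equals $UV^T$, where $U$ and $V$ have $r\le r_i+k_i$ columns. For a solution put
$\theta=V^Ty^i$. The entries of $t$ that belong to $x^i$ are affine functions of
$(\theta,\lambda)$. Comparing them with their bounds gives an arrangement of $O(n_i)$
hyperplanes in $\Real^{r+1}$, which has $n_i^{O(r+1)}$ faces. On each face the labels of
$x^i$ are fixed, so $x^i$ is an affine function of $(\theta,\lambda)$. Hence so are the
entries of $t$ that belong to $y^i$. A second arrangement of $O(n_i)$ hyperplanes within
the face fixes the labels of $y^i$. This gives $n_i^{O(r+1)}=2^{O(s_i)}$ patterns. We list
them by inserting the hyperplanes one at a time and testing each piece for emptiness by
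linear programming.

(c) We obtain the solutions by testing the patterns from (b), with $w_1=0$, for validity.
To find the indices, consider the inputs $w(\tau)=w+(\tau,\tau^2,\tau^3,\dots)^T$. By
(\ref{eq:cand}), for a fixed pattern the vector $t$ is an invertible affine function of
the input. So, for every pattern and every $j$, both $t_j-l_j$ and $t_j-l'_j$ are
nonconstant polynomials in $\tau$, with coefficients of polynomial bit length. Cauchy's
root bound gives $\tau_0>0$, of polynomial bit length, such that none of these polynomials
has a root in $(0,\tau_0]$.

Consequently the same patterns are valid at all the inputs $w(\tau)$ with
$0<\tau\le\tau_0$, and they are valid with strict inequalities. Each of them is the pattern
of its own candidate, so we can list them by applying (b) to $w(\tau_0)$. Near such a
candidate the block equation is affine, and the index is the sign of $\det(I-KDG_{ii})$.
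As $\tau\to0$, the candidate tends to the candidate of the same pattern at $w$. Now apply
homotopy invariance on a small ball around a solution $z^*$ for $w$. It shows that the
index of $z^*$ is the sum of these signs over the listed patterns whose candidate at $w$
is $z^*$. \qed
\end{proof}

\section{Rank-1 Perturbations and the Search for an Equilibrium}\label{sec:search}
Move the independent blocks to the front. This keeps the game triangular. We may assume
that at least one block comes after them, by adding a zero-sum block with one-point
strategy sets. Fix $R=2^{\poly(\CL)}$ such that $|\alpha^Tx|<R$ on $Z$. Then $h>0$ for
$\lambda=-R$ and $h<0$ for $\lambda=R$, at all $z\in Z$.

The input of an independent block $i$ is $c^i+\lambda\hat\beta^i$. Let $\mathcal N_i$ be
the set of pairs $(\lambda,z^i)$ such that $|\lambda|\le R$ and $z^i$ is a solution for
this input. A \emph{base point} $\omega$ consists of a number $\lambda\in[-R,R]$ and, for
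each independent block, a vector $z^i$ with $(\lambda,z^i)\in\mathcal N_i$. We first show
how to search among the base points, and then define the quantity that guides the search.

\subsection{The Independent Blocks}
A \emph{levelled graph} is a graph whose vertices have heights in $\{0,\dots,T\}$, such
that the heights of adjacent vertices differ by exactly one.

\begin{lemma}\label{le:graph}
In time $2^{O(s)}\poly(\CL)$ we can compute numbers $-R=\lambda_0<\dots<\lambda_T=R$ and,
for each independent block, a levelled graph $\mathcal G_i$ with the following properties.
Its vertices of height $a$ are the points of $\mathcal N_i$ with $\lambda=\lambda_a$, and
they have $\poly(\CL)$ bits. Its edges are line segments contained in $\mathcal N_i$. It
has a path from height $0$ to height $T$.
\end{lemma}
\begin{proof}
List the patterns of each independent block by Lemma \ref{le:gen}(b). The candidate of a
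pattern is an affine function of $\lambda$, and the pattern is valid on a closed, possibly
empty, subinterval of $[-R,R]$. So $\mathcal N_i$ is a union of $2^{O(s_i)}$ segments and
points. Take as levels $\pm R$, the endpoints of all these intervals, and every
$\lambda\in[-R,R]$ at which two different affine functions from the same block agree. Cut
all the segments at all the levels, and identify equal pieces. Two distinct pieces can now
meet only at a common endpoint. Hence the connected components of the resulting graph
correspond to those of $\mathcal N_i$.

Browder's theorem \cite{browder} states that if $Z_i$ is compact and convex and
$\phi:[-R,R]\times Z_i\to Z_i$ is continuous, then
$\{(\lambda,z)\mid\phi(\lambda,z)=z\}$ has a connected component that meets both
$\lambda=-R$ and $\lambda=R$. Applied to the right side of (\ref{eq:block}), it gives the
path. \qed
\end{proof}

To these graphs we add the path with vertices $\lambda_0,\dots,\lambda_T$, so that there
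is at least one graph. A \emph{configuration} is a choice of one vertex in each graph, all
of the same height. Two configurations are \emph{adjacent} if they are adjacent in every
graph. Every configuration is a base point. So is every point of the segment between two
adjacent configurations, because all the edges involved are graphs of affine functions
over the same interval of $\lambda$.

There can be exponentially many configurations of a single height. The next lemma searches
them with polynomially many queries.

\begin{lemma}\label{le:climb}
Consider any number of levelled graphs with $\nu$ vertices in total, each containing a path
from height $0$ to height $T\ge1$. Let the configurations be coloured red and blue, so that
those of height $0$ are red and those of height $T$ are blue. Then two adjacent
configurations of different colours can be found with $O(\nu T)$ colour queries and in time
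$\poly(\nu)$.
\end{lemma}
\begin{proof}
Let $u$ and $v$ be configurations of heights $a\le b$. Call them \emph{linked} if, in every
graph $i$, some path joins $u_i$ to $v_i$ using only heights in $[a,b]$. The \emph{span} of
the pair is $b-a$. Linked configurations of span zero are equal. The given paths provide a
linked pair of different colours with span $T$. From any linked pair of different colours we
shall obtain either an adjacent pair of different colours, or a linked pair of different
colours with a smaller span. This will take $O(\nu)$ queries and time $\poly(\nu)$, which
proves the lemma.

In each graph, find a simple path from $u_i$ to $v_i$ with heights in $[a,b]$. Cut it at its
first visit to height $b$, then at its next visit to height $a$, then at its next visit to
height $b$, and so on. The last cut is at height $b$; omit it, so that the last piece runs to
$v_i$. This gives an odd number of pieces, at most $\nu$. Each piece has one end of height $a$
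and one of height $b$. When a piece is read from its lower end,
\begin{equation}\label{eq:pass}
\mbox{all its visits to height $a$ precede all its visits to height $b$.}
\end{equation}
By repeating the last piece backwards and forwards, we make the number of pieces the same in
all the graphs. For each $j$, the ends of the $j^{th}$ pieces then form two configurations,
and together these configurations form a sequence from $u$ to $v$. Query all of them, and
choose two consecutive ones of different colours. Call the lower one $u'$ and the higher one
$v'$. In every graph, $u'_i$ is joined to $v'_i$ by a piece satisfying (\ref{eq:pass}).

If $b-a=1$, then heights alternate along a piece, and (\ref{eq:pass}) forces each piece to be
a single edge. So $u'$ and $v'$ are adjacent, and we are done.

Suppose that $b-a\ge2$. On the piece from $u'_i$ to $v'_i$, let $u''_i$ be the vertex just
after the last visit to height $a$, and let $v''_i$ be the vertex just before the first visit
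to height $b$. These vertices form configurations $u''$ and $v''$ of heights $a+1$ and $b-1$.
By (\ref{eq:pass}), $u''_i$ comes no later than $v''_i$, and
\begin{itemize}
\item the part from $u'_i$ to $v''_i$ has heights in $[a,b-1]$,
\item the part from $u''_i$ to $v''_i$ has heights in $[a+1,b-1]$,
\item the part from $u''_i$ to $v'_i$ has heights in $[a+1,b]$.
\end{itemize}
Thus any two consecutive members of the sequence $u',v'',u'',v'$ are linked, with span less
than $b-a$. Since $u'$ and $v'$ differ in colour, so does one of these three pairs. \qed
\end{proof}

\subsection{The Remaining Blocks}
Let $\zeta$ denote the coordinates of the zero-sum and dependent blocks. Write their block
equations together as $g(\omega,\zeta)=0$, where $g$ is the left side minus the right side.
The map $g$ is defined and continuous for all real vectors $\omega$ and $\zeta$. A zero of
$g(\omega,\cdot)$ is a \emph{completion} of $\omega$. A base point together with a completion
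solves (\ref{eq:reg}). By Lemmas \ref{le:zs} and \ref{le:gen}, every $\omega$ has finitely many
completions. Define
\[
\sigma(\omega)=\mbox{the sum of the indices of the completions $\zeta$ with $h(\omega,\zeta)>0$.}
\]

\begin{lemma}\label{le:sigma}
A base point $\omega$ has $\sigma(\omega)=1$ if $\lambda=-R$, and $\sigma(\omega)=0$ if
$\lambda=R$. For a base point with $\poly(\CL)$ bits, all the completions and $\sigma(\omega)$
can be computed in time $2^{O(s)}\poly(\CL)$.
\end{lemma}
\begin{proof}
The map $g(\omega,\cdot)$ is the identity minus a bounded map, so the indices of all the
completions add up to $1$. All of them are counted when $\lambda=-R$, and none when
$\lambda=R$.

To list the completions, process the blocks in order. Each choice of solutions for the earlier
blocks determines the input of the next block. A zero-sum block then has one solution, and a
dependent block has at most $2^{O(s_i)}$. So there are never more than $2^{O(s)}$ partial
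choices. Each solution is obtained from its input by an affine map with $\poly(\CL)$-bit
coefficients. Each block therefore multiplies the common denominator of a partial choice by at
most $2^{\poly(\CL)}$. As all solutions lie in the sets $Z_i$, their bit lengths remain
$\poly(\CL)$.

We claim that the index of a completion $\zeta_*$ is the product of the indices of its blocks,
each taken with its input held fixed. For $\tau\in[0,1]$, modify $g(\omega,\cdot)$ by computing
the input of every block from $\zeta_*+\tau(\zeta-\zeta_*)$ in place of $\zeta$. Take a product
of small closed cubes around $\zeta_*$, such that the cube of each block contains no other
solution for the input determined by $(\omega,\zeta_*)$. By induction over the blocks, $\zeta_*$
is the only zero of the modified map in this product, for every $\tau$. At $\tau=1$ the map is
$g(\omega,\cdot)$, and at $\tau=0$ it is the Cartesian product of the block maps. This proves
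the claim. Lemmas \ref{le:zs} and \ref{le:gen}(c) supply the factors. \qed
\end{proof}

A change in $\sigma$ signals that $h$ vanishes at some intermediate point. We need slightly
more, namely that $h$ is small at one of the completions we actually compute.

\begin{lemma}\label{le:gap}
There is $\gamma=2^{-\poly(\CL)}$ with the following property. If
$\|\omega-\omega'\|_\infty\le\gamma$ and $\sigma(\omega)\ne\sigma(\omega')$, then $\omega$ or
$\omega'$ has a completion at which $|h|\le\delta$.
\end{lemma}
\begin{proof}
The \emph{type} of a completion is the tuple of its patterns in the dependent blocks. There are
at most $3^n$ types. Let $\zeta_1$ and $\zeta_2$ be completions of $\omega_1$ and $\omega_2$ of
the same type. By Lemmas \ref{le:zs} and \ref{le:gen}(a), the difference of their solutions in
any block is at most $2^{\poly(\CL)}$ times the difference of the inputs. Induction over the
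blocks gives
\[
\|\zeta_1-\zeta_2\|_\infty\le\Lambda\,\|\omega_1-\omega_2\|_\infty
\]
for some $\Lambda=2^{\poly(\CL)}$ with $\Lambda\ge1$. Set
$\gamma=\delta/\bigl(4\cdot3^n\Lambda(1+\|\alpha\|_1)\bigr)$.

Let $S$ be the segment from $\omega$ to $\omega'$. For each type that occurs among the
completions of points of $S$, choose one such completion, and take the open $\ell_\infty$-ball
of radius $2\Lambda\gamma$ around it. The union of these balls contains every completion of
every point of $S$. Let $W$ be a connected component of the union. Its boundary lies outside the
union, so $g$ has no zero on $S\times\partial W$. By homotopy invariance, the indices of the
completions in $W$ have the same sum for $\omega$ as for $\omega'$.

The diameter of $W$ is at most $4\cdot3^n\Lambda\gamma$, so $h$ varies by at most $\delta$ on
$S\times W$. Suppose that $|h|>\delta$ at all the completions of $\omega$ and $\omega'$. If $W$
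contains one of them, then $h$ has a constant nonzero sign on $S\times W$. So either all the
completions in $W$ are counted, for both points, or none is. Every $W$ thus contributes equally
to $\sigma(\omega)$ and $\sigma(\omega')$, a contradiction. \qed
\end{proof}

\subsection{Algorithm}
Colour a base point red if $\sigma\ne0$, and blue if $\sigma=0$.

\begin{itemize}
\item[$\bs{S_1}$] Apply Lemma \ref{le:box}, fix $K$, $R$ and $\gamma$, and build the graphs of
Lemma \ref{le:graph}.
\item[$\bs{S_2}$] Use Lemma \ref{le:climb} to find a red configuration $\omega$ and an adjacent
blue configuration $\omega'$.
\item[$\bs{S_3}$] While $\|\omega-\omega'\|_\infty>\gamma$, compute the colour of
$(\omega+\omega')/2$, and let this midpoint replace the endpoint of the same colour.
\item[$\bs{S_4}$] List the completions of $\omega$ and $\omega'$, and choose one with
$|h|\le\delta$.
\item[$\bs{S_5}$] Round the resulting profile by Lemma \ref{le:round}, delete the vectors $p^i$
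and $q^i$, and output what remains.
\end{itemize}

\noindent{\bf Correctness.}
By Lemma \ref{le:sigma}, configurations of height $0$ are red and those of height $T$ are blue,
so step $S_2$ succeeds. The segment between adjacent configurations consists of base points.
Hence, throughout step $S_3$, $\omega$ is a red base point and $\omega'$ is a blue one. Lemma
\ref{le:gap} then guarantees that step $S_4$ succeeds. The chosen completion and its base point
solve (\ref{eq:reg}) with $|h|\le\delta$. By Lemma \ref{le:enough} this profile has regret at
most $\epsilon$. By Lemmas \ref{le:round} and \ref{le:box}, the output is an exact NE of the
given perturbed game.

\medskip
\noindent{\bf Time Complexity.}
Apart from the construction of the graphs, the only expensive operations are the search of Lemma
\ref{le:climb} and the evaluations of $\sigma$.

\begin{theorem}\label{main}
Let $(A,B)$ be a triangular bilinear game of width $s$, given with its partition into blocks, and
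let $\alpha$ and $\beta$ be rational vectors. An exact Nash equilibrium of $(A,B+\alpha\beta^T)$
can be computed deterministically in time $2^{O(s)}\poly(\CL)$.
\end{theorem}
\begin{proof}
Step $S_1$ takes time $2^{O(s)}\poly(\CL)$, and the same bound holds for $\nu$ and $T$. So step
$S_2$ makes $2^{O(s)}\poly(\CL)$ colour queries, and its other work obeys the same bound. The
segment it returns has length at most $2^{\poly(\CL)}$, and $\gamma=2^{-\poly(\CL)}$. Hence step
$S_3$ makes $\poly(\CL)$ queries. All the queried points have $\poly(\CL)$ bits. By Lemma
\ref{le:sigma}, each query takes time $2^{O(s)}\poly(\CL)$, and so does step $S_4$. Step $S_5$
takes polynomial time. \qed
\end{proof}

\begin{corollary}
Let $(A,B)$ be triangular, with a given partition into any number of blocks. Suppose that every
general block satisfies $n_i=O(\log\CL)$ or $r_i+k_i=O(1)$, and that $O(1)$ blocks are dependent.
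Then an exact Nash equilibrium of $(A,B+\alpha\beta^T)$ can be computed in polynomial time. The
last condition holds automatically when $(A,B)$ is block diagonal.
\end{corollary}
\begin{proof}
Every general block has $s_i=O(\log\CL)$, and hence $s=O(\log\CL)$. \qed
\end{proof}

\begin{remark}
Unless all of PPAD is solvable in polynomial time, the running time in Theorem \ref{main} cannot
be made polynomial in $s$, because every bimatrix game is a single block with $s\le n_1$
\cite{cdt}. Under the same assumption, $\alpha\beta^T$ cannot be replaced by a matrix of rank
three, even when $s=0$ \cite{mehta}. The announced result of Chen and Paparas would exclude rank
two as well.
\end{remark}

\section{Conclusion}
The polynomial time solvability of rank-$1$ bilinear games does not depend on the convexity of
the equilibria of the parametrized game. It persists when the underlying zero-sum game is
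replaced by any triangular game of logarithmic width with a given block structure. In particular,
it holds for any number of small general-sum games and arbitrary zero-sum games that are played
side by side and coupled through one rank-one term. We leave two questions open: {\em 1)} what is
the complexity of the problem when there are many dependent blocks, each of constant size, and
{\em 2)} can a decomposition of small width, together with $\alpha$ and $\beta$, be found
efficiently when only the perturbed game is given?

\end{document}
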